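# Fast-Forwarding the Vanilla Sinkhorn Algorithm: Improved Complexity for Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known worst-case cost of obtaining an $\varepsilon$-accurate transport plan from the vanilla Sinkhorn algorithm is $O(n^2\|C\|_\infty^2\log n/\varepsilon^2)$. We show that the same iterates can be computed more cheaply. With regularization $\gamma$, any prescribed iterate can be computed in $\tilde O(n^2(1+\|C\|_\infty/\gamma))$ operations, with only polylogarithmic dependence on its index, the precision and the smallest marginal entry. This lowers the complexity to $\tilde O(n^2\|C\|_\infty/\varepsilon)$ for all costs, positive marginals and initializations. When the marginal entries are $\Omega(1/n)$, we compute the entire trajectory in $\tilde O(n^2(\|C\|_\infty/\varepsilon)^{2/3}+n(\|C\|_\infty/\varepsilon)^6)$ operations. Both results rest on regularity of the dual variables as functions of the iteration number.

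**Keywords.** Optimal transport, Sinkhorn algorithm, fast-forwarding, complexity analysis

## 1 Introduction

Optimal transport (OT) compares two probability distributions through the cheapest way of moving one onto the other. It goes back to Monge and Kantorovich and is now a standard tool in statistics, machine learning and imaging. For probability vectors $a,b\in\mathbb R^n$ and a cost matrix $C\in\mathbb R_+^{n\times n}$, the problem is
$$
\mathrm{OPT}=\min_{P\in\Pi(a,b)}\langle C,P\rangle,\qquad \Pi(a,b)=\{P\ge0:\ P\mathbf 1=a,\ P^{\mathsf T}\mathbf 1=b\}.
$$
A plan in $\Pi(a,b)$ is *$\varepsilon$-accurate* if its cost is at most $\mathrm{OPT}+\varepsilon$.

Cuturi [1] proposed adding an entropic penalty of weight $\gamma$ and applying the Sinkhorn algorithm, which alternately rescales the rows and columns of $e^{-C/\gamma}$. Altschuler, Weed and Rigollet [2] proved a complexity of order $\varepsilon^{-3}$. Dvurechensky, Gasnikov and Kroshnin [3] reached $\varepsilon^{-2}$ after modifying the marginals, and Luo, Yang and Wei [4, Theorem 2.12] showed that no modification is needed. The vanilla algorithm has marginal error $\delta$ after $O(1+\|C\|_\infty/(\gamma\delta))$ iterations, which gives the complexity
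$$
O(n^2\|C\|_\infty^2\log n/\varepsilon^2).\tag{1}
$$
Related analyses and variants [5, 6, 7] leave this order unchanged. Better bounds are known under structural assumptions [8, 9] or with instance-dependent constants [10]. Iterations can be made cheaper by truncating or sampling the kernel [11, 12], but we know of no such scheme that provably follows the vanilla iterates and improves (1) for arbitrary costs.

The bound (1) multiplies the number of iterations by the price of one iteration. We show that this product overestimates the cost of computing the iterates.

**Main contributions.**

- Any vanilla Sinkhorn iterate can be computed to high precision at a cost that is polylogarithmic in its index (Theorem 2.11). The dependence on $\delta$ drops from $1/\delta$ to $\mathrm{polylog}(1/\delta)$, and (1) becomes $\tilde O(n^2\|C\|_\infty/\varepsilon)$.
- For marginal entries $\Omega(1/n)$, all the iterates can be computed in $\tilde O(n^2(\|C\|_\infty/\varepsilon)^{2/3}+n(\|C\|_\infty/\varepsilon)^6)$ operations (Theorem 3.3).

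Both procedures are randomized. They reproduce the vanilla sequence, so they do not change its rate of convergence. Other OT solvers run in time $\tilde O(n^2\|C\|_\infty/\varepsilon)$ [13, 14], or even $\tilde O(n^2)$ [15], without producing the Sinkhorn iterates. We do not claim to beat the latter as an OT solver. The logarithmic powers in Theorem 2.11 are large, and we make no claim of practical speed.

**Notation.** Let $n\ge2$ and $a,b>0$. The letters $p,q$ denote rows or columns. We write $\omega_p$ for the corresponding entry of $a$ or $b$, and $c_{pq}$ for the entry of $C/\gamma$ joining $p$ and $q$. Put
$$
L=\max\{1,\|C\|_\infty/\gamma\},\qquad \omega_{\min}=\min_p\omega_p,\qquad \psi(t)=t-1+e^{-t}.
$$
Functions of vectors act entrywise, and $\mathrm{err}(P)=\|P\mathbf 1-a\|_1+\|P^{\mathsf T}\mathbf 1-b\|_1$. The failure probability is $\beta\in(0,1/2)$. The symbol $\tilde O$ hides powers of the logarithms of $1/\omega_{\min}\ge n$, $1/\beta$ and the accuracy parameters. As in [2, 3, 4], we count operations on real numbers. Evaluating $\exp$ or $\log$, rounding to an integer, and drawing a uniform or Poisson variable each count as one operation.

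## 2 Fast-Forwarded Sinkhorn and Its Complexity

For a vector $z$ indexed by one side (rows or columns), define a vector on the other side by
$$
\mathcal T(z)_p=-\log\sum_q\omega_q e^{z_q-c_{pq}}.
$$
The map $\mathcal T$ reverses order and satisfies $\mathcal T(z+t\mathbf 1)=\mathcal T(z)-t\mathbf 1$. Hence it is nonexpansive in $\|\cdot\|_\infty$.

> **Algorithm 1 (Vanilla Sinkhorn [1]).** Start from any vector $z^0$ on the columns. For $k\ge1$ set
> $$z^k=\mathcal T(z^{k-1}),\qquad P_k(p,q)=\omega_p\omega_q\exp(z^k_p+z^{k-1}_q-c_{pq}).$$

The usual scaling vectors are $\omega e^{z^k}$. We call the index set of $z^k$ *side $k$*. The marginal of $P_k$ on side $k$ is $\omega$. Denote its other marginal by $r_k$, and put
$$
w^k=z^{k+1}-z^{k-1}=\log(\omega/r_k),\quad G_k=KL(\omega\|r_k),\quad H_k=KL(r_k\|\omega),\quad J_k=G_k+H_k.
$$
We use two known lemmas.

**Lemma 2.1** ([2, Lemma 7 and proof of Theorem 1]; see [4, Lemmas 2.1 and 2.2]). *Given $P\ge0$, one can compute $\mathrm{Round}(P)\in\Pi(a,b)$ in $O(n^2)$ operations, with $\|P-\mathrm{Round}(P)\|_1\le2\,\mathrm{err}(P)$. If $P$ is a positive diagonal scaling of $e^{-C/\gamma}$ with total mass one, then*
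$$
\langle C,\mathrm{Round}(P)\rangle\le \mathrm{OPT}+2\gamma\log n+4\|C\|_\infty\,\mathrm{err}(P).
$$

**Lemma 2.2** ([4, Lemma 2.6 and proofs of Lemma 2.4 and Theorem 2.12]). *For every $z$, $\max\mathcal T(z)-\min\mathcal T(z)\le L$. For $k\ge3$, $\sum_{j\ge k}G_j\le 2L^2/(k-2)$.*

The following consequence is also known; compare [5].

**Corollary 2.3.** *We have $G_{k+1}\le H_k$ and $H_{k+1}\le G_k$, so $J_k$ is nonincreasing. So is $\mathrm{err}(P_k)$. For $k\ge8$,*
$$
J_k\le40L^2/k^2,\qquad \mathrm{err}(P_k)\le7L/k.
$$

*Proof.* We have $G_k=KL(P_{k+1}\|P_k)$, $H_k=KL(P_k\|P_{k+1})$ and $\mathrm{err}(P_k)=\|P_k-P_{k+1}\|_1$. Passing to the marginals on side $k$ gives the monotonicity claims. Let $k'=\lfloor k/2\rfloor$. Since $J_j\le G_j+G_{j-1}$,
$$
(k-k')J_k\le\sum_{j>k'}J_j\le\frac{4L^2}{k'-2}\le \frac{20L^2}{k}.
$$
Pinsker's inequality gives the last claim. ∎

**Remark 2.4.** For $0<\varepsilon\le\|C\|_\infty$, take the parameters of [4], $\gamma=\varepsilon/(4\log n)$ and $\delta=\varepsilon/(8\|C\|_\infty)$. Put $K=\lceil14L/\delta\rceil$, so that $\mathrm{err}(P_K)\le\delta/2$. Suppose $\|\tilde z-z^{K-1}\|_\infty\le\eta\le\delta/20$. The matrix $\tilde P$ built from $\tilde z$ and $\mathcal T(\tilde z)$ has mass one and lies entrywise between $e^{-2\eta}P_K$ and $e^{2\eta}P_K$. Thus $\mathrm{err}(\tilde P)\le\delta$, and $\mathrm{Round}(\tilde P)$ is $\varepsilon$-accurate by Lemma 2.1.

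Our plan is to cut the trajectory into stretches on which the dual variables move by $O(1)$, and to cross each stretch in one jump. The next auxiliary estimate bounds the number of stretches. It is proved in Appendix A.

**Lemma 2.5.** *Let $R=44L\lceil\log_2(2/\omega_{\min})\rceil^2$. Then $\|w^k\|_\infty\le R/k$ for all $k\ge R$.*

To describe a jump, let $\mathcal S=\mathcal T\circ\mathcal T$. Fix a vector $x$ on the rows and a power of two $T$ such that
$$
w:=\mathcal S(x)-x\quad\text{satisfies}\quad T\|w\|_\infty\le1/2.\tag{2}
$$
Let $P$ be the matrix built from $x$ and $\mathcal T(x)$. Its marginals are $r=ae^{-w}$ and $b$, so $Q=\mathrm{diag}(r)^{-1}P$ and $Q'=\mathrm{diag}(b)^{-1}P^{\mathsf T}$ are stochastic. Substitution gives
$$
\mathcal S(x+d)=x+w+\Psi(d),\qquad \Psi(d)=-\log\Big(Q\,\frac1{Q'e^d}\Big).
$$
Here $\Psi(0)=0$, and the derivative of $\Psi$ at zero is $M=QQ'$. This matrix is stochastic and self-adjoint in $\ell_2(r)$, with eigenvalues $\mu_l\in[0,1]$. For an orthonormal eigenbasis $(e_l)$,
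$$
M^t_{ii'}=\sum_l\mu_l^t\,e_l(i)e_l(i')r_{i'},\qquad \sum_{l,i'}|e_l(i)e_l(i')|r_{i'}\le\sqrt{n/r_i}\le\frac2{\omega_{\min}}.\tag{3}
$$
The first inequality follows from Cauchy–Schwarz and $\sum_le_l(i)^2=1/r_i$.

Now introduce a complex parameter $\sigma$ and define
$$
d_0(\sigma)=0,\qquad d_{t+1}(\sigma)=\sigma w+\Psi(d_t(\sigma)).
$$
Then $d_t(1)=\mathcal S^t(x)-x$. The key property is that the expansion in $\sigma$ converges at a rate independent of $T$. The proof uses an invariant complex cone, an idea familiar from the work of Rugh [16].

**Lemma 2.6.** *For $t\le T$ and $|\sigma|<2$ we have $d_t(\sigma)=\sum_{m\ge1}\sigma^md_t^{(m)}$, with $\|d_t^{(m)}\|_\infty\le2^{1-m}$.*

*Proof.* For $\theta<\pi/2$, the sector $\{u\ne0:|\arg u|\le\theta\}$ is closed under averages and reciprocals. Hence $\Psi$ is holomorphic on $\{\|\mathrm{Im}\,d\|_\infty<\pi/2\}$ and does not increase $\|\mathrm{Im}\,d\|_\infty$. By induction, $d_t$ is holomorphic on $|\sigma|\le2$, with $\|\mathrm{Im}\,d_t\|_\infty\le2t\|w\|_\infty\le1$. Also $d_t(0)=0$. The bound follows from
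$$
2^md_t^{(m)}=\frac{\mathrm i}\pi\int_0^{2\pi}\mathrm{Im}\,d_t(2e^{\mathrm i\varphi})\,e^{-\mathrm im\varphi}\,d\varphi.\qquad∎
$$

Comparing powers of $\sigma$ turns the nonlinear recursion into a sequence of linear ones:
$$
d_t^{(m)}=\sum_{j<t}M^{t-1-j}F_j^{(m)}.\tag{4}
$$
Here $F_j^{(1)}=w$. For $m\ge2$, $F_j^{(m)}$ is the coefficient of $\sigma^m$ in $\Psi\big(\sum_{i<m}\sigma^id_j^{(i)}\big)$.

For $m\ge2$, each entry of $F_j^{(m)}$ is a polynomial in the entries of the $d_j^{(i)}$, $i<m$. Each monomial has at least two factors, whose orders sum to $m$. Moreover,
$$
\text{the absolute values of the coefficients sum to at most }5^m.\tag{5}
$$
Indeed, since $Q$ and $Q'$ are stochastic, a majorant series is obtained by applying $e^u-1$, $u/(1-u)$ and $-\log(1-u)$ in turn to $\sigma/(1-\sigma)$. Its value at $\sigma=1/5$ is less than one.

We next identify how these coefficients depend on $t$. On $\{0,\dots,T\}$ define
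$$
\phi_{j,\mu}(t)=\binom tj\mu^{t-j}\Big/\binom Tj,\qquad \mu\in[0,1],
$$
with value zero for $t<j$. Let $\mathcal A_l(W)$ be the closed convex hull of the functions $\pm W\phi_{j,\mu}$ with $j\le l$.

**Lemma 2.7.** *Let $2N<T$ and $B=2\cdot5^NT/\omega_{\min}$. For $m\le N$, every entry of $t\mapsto F_t^{(m)}$ belongs to $\mathcal A_{2N}(B^{2N})$.*

*Proof.* Counting pairs of subsets by their union gives
$$
\binom tj\binom t{j'}=\sum_{i=\max(j,j')}^{j+j'}\alpha_i\binom ti,\qquad \alpha_i\ge0.
$$
Thus $\phi_{j,\mu}\phi_{j',\nu}$ is a nonnegative combination of the $\phi_{i,\mu\nu}$. Evaluating the identity at $t=T$ shows that the coefficients sum to at most one. Therefore
$$
\mathcal A_l(W)\cdot\mathcal A_{l'}(W')\subseteq\mathcal A_{l+l'}(WW').
$$
Next, the binomial theorem and the beta integral give
$$
\sum_{s<t}\mu^{t-1-s}\binom sj\nu^{s-j}=\binom t{j+1}\int_0^1(j+1)\theta^j\big(\theta\nu+(1-\theta)\mu\big)^{t-j-1}d\theta.
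$$
Since $\binom T{j+1}\le T\binom Tj$, equation (3) shows that the operation (4) maps vectors with entries in $\mathcal A_l(W)$ to vectors with entries in $\mathcal A_{l+1}(2TW/\omega_{\min})$.

Starting from $F^{(1)}=w$ and using (5), induction gives, entrywise,
$$
F^{(m)}\in\mathcal A_{2m-2}(5^mB^{2m-2}),\qquad d^{(m)}\in\mathcal A_{2m-1}(B^{2m-1}).\qquad∎
$$

The weight $B^{2N}$ is very large, but only its logarithm will enter the cost, because these functions can be interpolated with exponentially small error. The next two lemmas are proved in Appendix B. The second combines a fast solver for diagonally dominant systems [17] with rational approximation, as was done for the matrix exponential in [18].

**Lemma 2.8.** *Let $D\ge2N$ and $T>8D^3$. There are a set $\mathcal N\subseteq\{0,\dots,T\}$ of $O(D^3+D\log T)$ nodes and explicit functions $\ell_\nu$, $\nu\in\mathcal N$, such that for all integers $0\le t\le T$ and all $f\in\mathcal A_{2N}(W)$,*
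$$
\sum_\nu|\ell_\nu(t)|\le4D,\qquad \Big|f(t)-\sum_\nu\ell_\nu(t)f(\nu)\Big|\le W\xi,\qquad \xi:=5D\,2^{2N-D}.
$$
*Each $\ell_\nu$ is a polynomial of degree at most $D$ on each of $O(D^3+\log T)$ intervals.*

**Lemma 2.9.** *Let $t\ge0$ be an integer and $\xi\in(0,1)$. With probability $1-\beta$, the vector $M^tf$ can be computed within $\xi\|f\|_\infty$ in $\|\cdot\|_\infty$, using $n^2\,\mathrm{polylog}(1/(\xi\beta\omega_{\min}))$ operations.*

> **Algorithm 2 (Jump).** The input is $x,T$ satisfying (2) and a precision $\zeta\in(0,1)$.
>
> 1. Put $\Lambda=\log(2T/(\zeta\beta\omega_{\min}))$, $N=\lceil\log_2(4/\zeta)\rceil$ and $D=\lceil c_0\Lambda^2\rceil$, where $c_0$ is a large absolute constant. If $T\le8D^3$, apply $\mathcal S$ directly $T$ times and stop.
> 2. For $t\in\mathcal N\cup\{T\}$ and $\nu,\nu'\in\mathcal N$, compute $\Omega_{t\nu\nu'}=\sum_{j<t}\ell_\nu(t-1-j)\ell_{\nu'}(j)$.
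> 3. For $m=1,\dots,N$:
>    - compute $\tilde F^{(m)}_{\nu'}$ at every node from $\tilde d^{(1)}_{\nu'},\dots,\tilde d^{(m-1)}_{\nu'}$, by the formula defining $F^{(m)}_{\nu'}$;
>    - compute vectors $g_{\nu\nu'}$ within $\xi$ of $M^\nu\tilde F_{\nu'}^{(m)}$, with $\xi$ as in Lemma 2.8;
>    - set $\tilde d_t^{(m)}=\sum_{\nu,\nu'}\Omega_{t\nu\nu'}g_{\nu\nu'}$ for $t\in\mathcal N\cup\{T\}$.
> 4. Return $x+\sum_{m\le N}\tilde d_T^{(m)}$.

**Lemma 2.10.** *With probability $1-\beta$, Algorithm 2 returns a vector within $\zeta$ of $\mathcal S^T(x)$ in $\|\cdot\|_\infty$. It uses $n^2\Lambda^{O(1)}$ operations.*

*Proof.* Let $\epsilon_m$ be the largest error in the vectors $\tilde d_t^{(i)}$ with $i\le m$, and let $\epsilon_0=0$. Suppose $\epsilon_{m-1}\le1/N$. By Lemma 2.6 and (5),
$$
\|\tilde F_\nu^{(m)}-F_\nu^{(m)}\|_\infty\le2N5^N\epsilon_{m-1},\qquad \|\tilde F_\nu^{(m)}\|_\infty\le3\cdot5^N.
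$$
We pass from (4) to $\tilde d_t^{(m)}$ by three replacements in each of its at most $T$ terms.

1. Replace $F_j^{(m)}$ by $\sum_{\nu'}\ell_{\nu'}(j)\tilde F_{\nu'}^{(m)}$. Since $M$ is stochastic, Lemmas 2.7 and 2.8 bound the error by $\xi B^{2N}+8DN5^N\epsilon_{m-1}$.
2. Replace $M^{t-1-j}$ by $\sum_\nu\ell_\nu(t-1-j)M^\nu$. Since $\mu^t=\phi_{0,\mu}(t)$, equation (3) bounds the error by $(2\xi/\omega_{\min})\cdot12D\,5^N$.
3. Replace $M^\nu\tilde F^{(m)}_{\nu'}$ by $g_{\nu\nu'}$. The error is at most $16D^2\xi$.

Consequently
$$
\epsilon_m\le4DNB\,\epsilon_{m-1}+30D^2B^{2N+1}\xi,
$$
so $\epsilon_N\le(DB)^{O(N)}2^{-D}$. Both $N$ and $\log B$ are $O(\Lambda)$. A large enough $c_0$ therefore gives $\epsilon_N\le\zeta/(2N)$, which also justifies the assumption on $\epsilon_{m-1}$. By Lemma 2.6, the omitted terms of the series contribute at most $2^{1-N}\le\zeta/2$.

There are $\Lambda^{O(1)}$ nodes. Each $\Omega_{t\nu\nu'}$ is a sum of polynomials over $\Lambda^{O(1)}$ intervals and is evaluated in closed form. Each $\tilde F_\nu^{(m)}$ costs $O(n^2N+nN^2)$ by arithmetic on truncated power series. Lemma 2.9 is called $\Lambda^{O(1)}$ times, with $\log(1/\xi)=O(\Lambda^2)$, and we divide the failure probability among these calls. ∎

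**Theorem 2.11.** *For any positive marginals, cost matrix and initialization, any $k\ge1$ and any $\eta\in(0,1)$, one can compute $\tilde z$ with $\|\tilde z-z^k\|_\infty\le\eta$, with probability $1-\beta$, in*
$$
O\Big(n^2\Big(1+\frac{\|C\|_\infty}\gamma\Big)\,\mathrm{polylog}\frac{k}{\eta\beta\omega_{\min}}\Big)
$$
*operations. In particular, the vanilla Sinkhorn matrix $P_K$ of Remark 2.4, to entrywise relative error $O(\eta)$, and an $\varepsilon$-accurate plan rounded from it can be computed in $\tilde O(n^2\|C\|_\infty/\varepsilon)$ operations.*

*Proof.* We may assume $\eta\le1/k$. Run Algorithm 1 up to the first odd index $s\ge8R$, stopping earlier if $k$ is reached. Set $x=z^s$.

While $k-s\ge2$, let $T$ be the largest power of two not exceeding $\min\{s/(8R),(k-s)/2\}$. Replace $x$ by the output of Algorithm 2, with precision $\eta/k$ and failure probability $\beta/k$, and increase $s$ by $2T$. Finish with one ordinary step if necessary.

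Since $\mathcal S$ is nonexpansive, the errors of the jumps add up, so $\|x-z^s\|_\infty\le\eta$ throughout. By Lemma 2.5,
$$
T\|\mathcal S(x)-x\|_\infty\le T\Big(\frac Rs+\frac2k\Big)\le\frac18+\frac1{4R}\le\frac12.
$$
Thus every jump satisfies (2). Each jump either multiplies $s$ by at least $1+1/(8R)$ or at least halves $k-s$. There are therefore $O(R\log k)$ jumps, and Lemma 2.10 gives the first claim. The second follows from Remark 2.4. ∎

**Remark 2.12.** The usual stopping rule can be reproduced as well. Since $\mathrm{err}(P_k)$ is nonincreasing, bisection finds an index $k$ with $\mathrm{err}(P_k)\le\delta+O(\eta)$ and either $k=1$ or $\mathrm{err}(P_{k-1})\ge\delta-O(\eta)$. This costs one more logarithmic factor.

**Remark 2.13.** The matrix scaling algorithms of [19, 20] also use linear solvers inside $\ell_\infty$ boxes of constant size. They approximate the limit of the Sinkhorn sequence, whereas Theorem 2.11 computes any of its terms.

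## 3 Sampled Sinkhorn and Its Complexity

Theorem 2.11 reads the cost matrix about $L$ times. We now reduce this to about $L^{2/3}$ for balanced marginals, measured by $\kappa=1/(n\omega_{\min})\ge1$.

Each index $p$ carries a *forecast* $\hat z_p(\cdot)$, an affine function of the step number. The forecasts determine which entries of $C$ are sampled. A row or column is read in full only when its forecast is renewed. Maintaining such motion plans is the idea of kinetic data structures [21].

> **Algorithm 3 (Sampled Sinkhorn).** The input is a number of steps $K\ge2$ and a sample size $m$. Set $\tilde z^0=z^0$ and $\tilde z^1=z^1$. For $k=2,\dots,K$:
>
> 1. *Renew* the forecast of each index $p$ that has none, or whose forecast has failed or expired. Let $T$ be the largest power of two dividing $k$, and let $t\in\{k-2,k-1\}$ be the last step that updated $p$. The new forecast passes through $(t,\tilde z_p^t)$ and $(t-2T,\tilde z_p^{t-2T})$. If $t<2T$, it is the constant $\tilde z_p^t$. It expires at the start of step $k+T$.
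> 2. For $p$ on side $k$ and $q$ on side $k-1$, draw independent Poisson variables $Y_{pq}$ with means $\lambda_{pq}=m\,\omega_q\exp(\hat z_p(k)+\hat z_q(k-1)-c_{pq})$. Put
> $$Z_p=\frac1m\sum_qY_{pq}\exp(\tilde z_q^{k-1}-\hat z_q(k-1)).$$
> 3. If $Z_p\in[1/2,2]$, set $\tilde z_p^k=\hat z_p(k)-\log Z_p$.
> 4. Otherwise the forecast of $p$ *fails*. Compute $\mu_p=\exp(\hat z_p(k)-\mathcal T(\tilde z^{k-1})_p)$ exactly. If $\mu_p\in[1/4,4]$ and $Z_p>0$, set $\tilde z_p^k=\hat z_p(k)-\log Z_p$. If not, set $\tilde z_p^k=\hat z_p(k)-\log\mu_p$.

Given the past, $Z_p$ has mean $\mu_p$. Step 4 is designed so that, with high probability, whether $Z_p$ is used depends only on $\mu_p$. We first show that the algorithm follows the exact trajectory.

**Lemma 3.1.** *Let $\eta\le1/20$, $\Lambda=\log(4nK/\beta)$ and $m=\lceil128K\Lambda/\eta^2\rceil$. With probability $1-\beta$, we have $\|\tilde z^k-z^k\|_\infty\le\eta$ for all $k\le K$.*

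*Proof.* The factors $\exp(\tilde z_q^{k-1}-\hat z_q(k-1))$ lie in $[1/2,2]$, because the forecast of $q$ either passed the test at step $k-1$ or has just been renewed. The Poisson moment generating function then gives, conditionally on the past,
$$
\log\mathbb E\,e^{\alpha(Z_p-\mu_p)}\le2\mu_p\alpha^2/m\qquad(|\alpha|\le m/2).\tag{6}
$$
Put $\xi=\eta/(2\sqrt K)$ and $X_p=Z_p/\mu_p-1$. Let $\mathcal G_k$ be the event that, in every update up to step $k$,

- $|X_p|\le\xi$ if $\mu_p\in[1/4,4]$, and
- $Z_p\notin[1/2,2]$ if $\mu_p\notin[1/4,4]$.

By (6) and Chernoff's bound, one update violates these conditions with probability at most $2e^{-m\xi^2/32}\le2e^{-\Lambda}$. Hence $\Pr(\mathcal G_K)\ge1-\beta/2$.

Let $\Delta^k=\tilde z^k-z^k$. On $\mathcal G_k$,
$$
e^{-\Delta_p^k}=\chi_p\sum_q\frac{P_k(p,q)}{\omega_p}\,e^{\Delta_q^{k-1}},
$$
where $\chi_p=1+X_p$ if $\mu_p\in[1/4,4]$, and $\chi_p=1$ otherwise. The weights in this sum are deterministic and add up to one.

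Take $\alpha=2\Lambda/\eta\in[1,m/8]$. For $|X_p|\le\xi$ we have $(1+X_p)^{\pm\alpha}\le e^{\pm\alpha X_p+\alpha\xi^2}$. Both $u^\alpha$ and $u^{-\alpha}$ are convex on $u>0$. Jensen's inequality and (6) therefore show that $A_k=\max_{p,\pm}\mathbb E[\mathbf 1_{\mathcal G_k}e^{\pm\alpha\Delta_p^k}]$ satisfies
$$
A_k\le\exp(8\alpha^2/m+\alpha\xi^2)\,A_{k-1},\qquad A_1=1.
$$
Thus $A_k\le e^{\alpha\eta/2}$ for $k\le K$. By Markov's inequality and a union bound, the probability that $\mathcal G_K$ holds and some $|\Delta_p^k|$ exceeds $\eta$ is at most $2nKe^{-\Lambda}=\beta/2$. ∎

It remains to show that forecasts rarely fail. Wang [10] proved that on a fixed instance the dual trajectory becomes piecewise linear as $\gamma\to0$. We need a count of the pieces that is uniform over instances.

Call an index $p$ on side $s$ *straight on $(s,T)$* if the values $z_p^{s+2j}$, $0\le j\le T$, are all within $1/10$ of an affine function of $j$. Identity (8) below is a form of the mirror descent identity used by Léger [22].

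**Lemma 3.2.** *For $s,T\ge1$, the indices on side $s$ that are not straight on $(s,T)$ have total $\omega$-mass at most $2400\,T^2(J_s-J_{s+2T})$.*

*Proof.* Draw $(p,q)$ from $P_s$, so that $p$ has law $\omega$ and $q$ has law $r_s$. Put
$$
U_j=\log\frac{P_s(p,q)}{P_{s+2j}(p,q)},\qquad V_i=\log\frac{r_s(q)}{r_{s+2i}(q)}=w_q^{s+2i}-w_q^s.
$$
By the definition of $P_k$,
$$
z_p^{s+2j}-z_p^s=-jw_q^s-U_j-\sum_{i<j}V_i.\tag{7}
$$
The left side has mean $\sum_{i<j}G_{s+2i+1}$, and $\mathbb E\,w_q^s=-H_s$. Writing $\Delta=J_s-J_{s+2T}$, we obtain for $j\le T$
$$
\mathbb E\,U_j+\sum_{i<j}\mathbb E\,V_i=\sum_{i<j}(H_s-G_{s+2i+1})\le T\Delta.\tag{8}
$$
The inequality uses $G_{s+2i+1}\ge H_{s+2T}$ and $G_s\ge G_{s+2T}$, both from Corollary 2.3.

Since $\mathbb E\,e^{-U_j}=\mathbb E\,e^{-V_i}=1$, the left side of (8) equals $\mathbb E\,\psi(U_j)+\sum_{i<j}\mathbb E\,\psi(V_i)$. The function $\psi$ is nonnegative, convex and increasing on $[0,\infty)$. It satisfies $\psi(t)\ge\psi(|t|)$, and $\psi(t)\ge t^2/3$ on $[0,1]$.

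Let $\rho=1/20$. Markov's inequality and a union bound give
$$
\Pr\Big(\max_{1\le j\le T}|U_j|>\rho\Big)\le3T^2\Delta/\rho^2.
$$
If $\sum_{i<T}|V_i|>\rho$, then $\sum_{i<T}\psi(V_i)\ge T\psi(\rho/T)\ge\rho^2/(3T)$. This also has probability at most $3T^2\Delta/\rho^2$. Outside these two events, (7) shows that $p$ is straight. ∎

**Theorem 3.3.** *Let $K\ge2$ and $0<\eta\le1/20$. With probability $1-\beta$, Algorithm 3 computes all of $z^1,\dots,z^K$ within $\eta$ in $\|\cdot\|_\infty$, using*
$$
O\Big(n^2(\kappa L^2)^{1/3}\log^3K+\frac{nK^2}{\eta^2}\log K\,\log\frac{nK}\beta\Big)
$$
*operations. In particular, if $\kappa=O(1)$, then the vanilla Sinkhorn matrix $P_K$ of Remark 2.4, to entrywise relative error $O(\delta)$, and an $\varepsilon$-accurate plan rounded from it can be computed in*
$$
\tilde O\big(n^2(\|C\|_\infty/\varepsilon)^{2/3}+n(\|C\|_\infty/\varepsilon)^6\big)
$$
*operations.*

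*Proof.* We work on the event of Lemma 3.1, and put $S=(\kappa L^2)^{1/3}\ge1$.

*Failures.* Consider a forecast for $p$ made at step $s$, with $T$ and $t$ as in Step 1, and suppose $p$ is straight on $(t-2T,2T)$. The forecast is tested at steps $k\le t+2T$, where
$$
\hat z_p(k)=(1+\tau)\tilde z_p^t-\tau\tilde z_p^{t-2T}\quad\text{for some }\tau\in[0,1].
$$
Hence $|\tilde z_p^k-\hat z_p(k)|\le4(1/10+\eta)<\log2$. A failure always makes this difference exceed $\log2$, so this forecast does not fail.

Fix $T$ and let $k_0=T\lceil8S\rceil$. The steps $s$ with this value of $T$ are the odd multiples of $T$. Only $O(S)$ of them lie below $k_0+4T$, and their forecasts account for $O(nS)$ failures. For each remaining $s$, Lemma 3.2 bounds the number of failures by
$$
O\big(\kappa nT^2(J_{s-4T}-J_{s+2T})\big).
$$
These time intervals overlap at most three times. By Corollary 2.3, the sum over $s$ is
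$$
O(\kappa nT^2J_{k_0})=O(\kappa nL^2/S^2)=O(nS).
$$
Summing over $T$ gives $O(nS\log K)$ failures.

*Renewals.* When a forecast expires, the next one has at least twice the lifetime. Thus an index has $O(\log K)$ renewals between consecutive failures, and there are $O(nS\log^2K)$ renewals in all.

*Sampling.* We generate only the nonzero $Y_{pq}$, as in the next-reaction method [23]. For each ordered pair, we store the next step at which $Y_{pq}$ would be nonzero if both forecasts stayed in force. Pairs are kept in doubly linked lists indexed by that step.

Along the steps that update $p$, the means $\lambda_{pq}$ form a geometric sequence, so their partial sums have a closed form. The next nonzero step is therefore found from one exponential variable by bisection, in $O(\log K)$ operations. The count at that step consists of the first arrival and a Poisson number of further arrivals.

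A pair is redrawn after it is used, and whenever one of its two forecasts is renewed. Renewals depend only on counts from earlier steps. By the independent increments of Poisson processes, this produces exactly the law in Step 2.

A renewal or a failure costs $O(n\log K)$. An update without failure has $\sum_qY_{pq}\le2mZ_p\le4m$, and so costs $O(m\log K)$. The total is $O(n^2S\log^3K+nKm\log K)$, which is the first claim. For the second, take $K$ as in Remark 2.4 and $\eta=\delta/20$. ∎

**Remark 3.4.** If only an $\varepsilon$-accurate plan is wanted, any marginals can be balanced by padding.

Add a column $\bar i$ for each row $i$ and a row $\bar j$ for each column $j$, all of mass $1/(3n)$. Give the original rows and columns the masses $(a_i+1/n)/3$ and $(b_j+1/n)/3$. The entries $(i,\bar i)$ and $(\bar j,j)$ cost zero, and all other new entries cost $4\|C\|_\infty$. The padded instance has $\kappa\le3/2$ and optimal value at most $\mathrm{OPT}/3$.

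Given a padded plan $P'$, let $A$ be the original block of $3P'$, and let $\varphi$ be the mass of $3P'$ on the expensive new entries. The error of $A$ in row $i$ is at most the expensive mass in row $i$ and column $\bar i$, and likewise for columns. Hence $\mathrm{err}(A)\le2\varphi$. By Lemma 2.1, the cost of $\mathrm{Round}(A)$ is at most $\langle C,A\rangle+4\varphi\|C\|_\infty$, which is three times the cost of $P'$. So both theorems yield $\varepsilon$-accurate plans with no dependence on the original $\omega_{\min}$.

**Remark 3.5.** The exponent $2/3$ also occurs in acceleration with ball oracles [24] and in the matrix–vector complexity of matrix games [25]. Those works design new iterations. Here the exponent comes from the geometry of the unmodified Sinkhorn trajectory.

## 4 Conclusion

The iterates of the vanilla Sinkhorn algorithm can be computed with much less work than executing its steps one by one. Holomorphic dependence on a parameter lowers the complexity from order $n^2/\varepsilon^2$ to $n^2/\varepsilon$, up to logarithms, for all inputs with positive marginals. For balanced marginals and large $n$, near-linearity of the trajectory lowers it further to $n^2/\varepsilon^{2/3}$. We do not know whether these exponents are optimal. Our arguments do not cover Greenkhorn, whose greedy choices depend discontinuously on the iterate.

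## A Proof of Lemma 2.5

The proof is a level-set iteration in the manner of De Giorgi. Put $U_k(\lambda)=\sum_p\omega_p(w_p^k-\lambda)_+$. We first show that, for $s\ge2$ and $\lambda\ge0$,
$$
\sum_{j\ge0}\sum_p\omega_p\,\psi\big((w_p^{s+2j}-\lambda)_+\big)\le2L\,U_s(\lambda).\tag{9}
$$
By symmetry, assume that $w^s$ is indexed by the rows. Let $\theta=e^{-\lambda}$ and
$$
\Phi(x,y)=\sum_{i,j}a_ib_je^{x_i+y_j-c_{ij}}-\theta\langle a,x\rangle-\langle b,y\rangle.
$$
Write $(x,y)\preceq(x',y')$ if $x\le x'$ and $y\ge y'$. Each exponential term is a convex function of $x_i-(-y_j)$. Hence $\Phi$ is convex and submodular for this order:
$$
\Phi(u\vee v)+\Phi(u\wedge v)\le\Phi(u)+\Phi(v).
$$
Define $\Gamma(u)=\Phi(u)-\inf_{v\succeq u}\Phi(v)\ge0$, and let $u_0=(z^{s-1},z^s)$.

*Initial bound.* Choose a solution $u^*=(x^*,y^*)$ of $x^*=\mathcal T(y^*)$, $y^*=\mathcal T(x^*)$, translated so that $\min(x^*-z^{s-1})=0$. Then $u^*\succeq u_0$, and Lemma 2.2 gives $x^*-z^{s-1}\le2L$.

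Since $\nabla\Phi(u^*)=((1-\theta)a,0)$, convexity gives $\Phi(v\vee u^*)\ge\Phi(u^*)$ for all $v$. Submodularity then gives $\Phi(v\wedge u^*)\le\Phi(v)$. So the infimum defining $\Gamma(u_0)$ may be restricted to $u_0\preceq v\preceq u^*$. As $\nabla\Phi(u_0)=(r_s-\theta a,0)$, convexity yields
$$
\Gamma(u_0)\le2L\,\|(\theta a-r_s)_+\|_1\le2L\theta\,U_s(\lambda).
$$

*Decrease.* Let $u^+$ be obtained from $u$ by minimizing $\Phi$ over one block, and put $u'=u\vee u^+$. Since $u'\succeq u$,
$$
\Gamma(u')\le\Gamma(u)-[\Phi(u)-\Phi(u')].
$$
The bracket is nonnegative because $\Phi$ is separable within a block. For $v\succeq u^+$, the point $v\wedge u'$ agrees with $u^+$ on the other block. Therefore
$$
\Phi(u^+)-\Phi(v)\le\Phi(v\wedge u')-\Phi(v)\le\Phi(u')-\Phi(v\vee u')\le\Gamma(u'),
$$
and so $\Gamma(u^+)\le\Gamma(u')$.

Alternating minimization from $u_0$ reaches $(z^{s+2j-1}-j\lambda\mathbf 1,\ z^{s+2j}+j\lambda\mathbf 1)$ after $j$ rounds. In the next row step, $x_i$ changes by $w_i^{s+2j}-\lambda$, and the bracket equals $\theta\sum_ia_i\psi((w_i^{s+2j}-\lambda)_+)$. Summing the decreases of $\Gamma$ proves (9).

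*Iteration.* Fix $g\in(0,1]$. Convexity gives $\psi(t_+)\ge\frac g2(t-g)_+$. By (9), some $j<8L/g$ therefore satisfies
$$
U_{s+2j}(\lambda+g)\le\tfrac12U_s(\lambda).
$$
Start from an index $s\in[8L/g,\,8L/g+2]$ of either parity. Corollary 2.3 gives $\sum_p\omega_p\psi(w_p^s)=G_s\le g^2$, so $U_s(g)\le2g$.

Apply the halving step $h=\lceil\log_2(2/\omega_{\min})\rceil\ge2$ times. This produces an index $k\le21hL/g$ of the chosen parity with $U_k((h+1)g)\le g\,\omega_{\min}$. Hence $\max w^k\le(h+2)g\le2hg$.

Each entry of $e^{-w^{k+1}}$ is an average of the entries of $e^{w^k}$. Thus $\max(-w^{k+1})\le\max w^k$ and $\max w^{k+1}\le\max(-w^k)$. Using both parities, we get $\|w^k\|_\infty\le2hg$ for every $k\ge21hL/g+1$. For $k\ge R$, the choice $g=22hL/k$ completes the proof. ∎

## B Supplementary Proofs for Lemmas 2.8 and 2.9

*Proof of Lemma 2.8.* Let $A_0$ be the least power of two that is at least $4D^3$. Every integer $t\le A_0$ is a node and is reproduced exactly. On each interval $(A,2A]$, with $A=A_0,2A_0,\dots,T/2$, use Lagrange interpolation at the $D+1$ Chebyshev points of $[A,2A]$, rounded to integers.

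Let $f$ be a polynomial of degree at most $D$, and let $\|f\|$ be its maximum modulus on $[A,2A]$. The Lebesgue constant of the Chebyshev points is at most $2D$, and Markov's inequality gives $\|f'\|\le2D^2\|f\|/A$. Hence
$$
\|f\|\le2D\Big(\max_\nu|f(\nu)|+\frac{D^2}A\|f\|\Big),\qquad\text{so}\qquad\|f\|\le4D\max_\nu|f(\nu)|.
$$
This shows that the rounded points are distinct and that their Lebesgue constant is at most $4D$.

For $j\le2N$, the function $\phi_{j,\mu}$ extends holomorphically to the disc $|t-3A/2|\le A$. There $\mathrm{Re}\,t\ge A/2>j$, so $|\mu^{t-j}|\le1$. Also $|t-i|/(T-i)\le2$ for $i<j$. Thus $|\phi_{j,\mu}|\le2^{2N}$ on the disc, and its Taylor polynomial of degree $D$ has error at most $2^{2N-D}$ on $[A,2A]$. The interpolation error is at most $1+4D\le5D$ times this amount. The bound passes to the closed convex hull. ∎

*Proof of Lemma 2.9.* Take $E=\lceil\log_2(64/(\xi\omega_{\min}))\rceil$ and $\varrho=64E^2$. If $t\le\varrho$, multiply by $Q'$ and $Q$ directly. Otherwise put $s=t/\varrho$, and for $\mu\in[0,1]$ write $u=s(1-\mu)$. Then
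$$
\mu^t=\frac{g(u)}{(1+u)^\varrho},\qquad g(u)=(1+u)^\varrho(1-u/s)^t.
$$
The linear terms of $\log g$ cancel, so $|\log g(u)|\le(\varrho+t/s^2)|u|^2\le2$ for complex $|u|\le\varrho^{-1/2}$. The Taylor coefficients therefore satisfy $|g_j|\le e^2\varrho^{j/2}$. Let $\bar g=\sum_{j<E}g_ju^j$ and $u_0=1/(16E)$.

- For $0\le u\le u_0$, we have $|g(u)-\bar g(u)|\le2e^22^{-E}$.
- For $u\ge u_0$, we have $\mu^t\le e^{-4E}$ and $|\bar g(u)|\le2e^2(u/u_0)^E$. The function $(u/u_0)^E(1+u)^{-\varrho}$ decreases on this range, and is at most $e^{-2E}$ at $u_0$.

Hence $\bar g(u)(1+u)^{-\varrho}$ approximates $\mu^t$ within $16\cdot2^{-E}$ on $[0,1]$. With $Y=(I+s(I-M))^{-1}$, the matrix
$$
\sum_{j<E}g_j(I-Y)^jY^{\varrho-j}
$$
thus approximates $M^t$ within $16\cdot2^{-E}$ in the operator norm of $\ell_2(r)$. Passing to $\|\cdot\|_\infty$ loses a factor of at most $2/\sqrt{\omega_{\min}}$, which leaves an error of at most $\xi\|f\|_\infty/2$.

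Both $Y$ and $I-Y$ are contractions in $\ell_2(r)$, and $\sum_{j<E}|g_j|=2^{O(E\log E)}$. So it suffices to apply $Y$ a total of $O(E^3)$ times, each with relative error $2^{-O(E\log E)}$. The vector $Yf$ is the first block of the solution of
$$
\mathcal L v=\begin{pmatrix}\mathrm{diag}(r)f\\0\end{pmatrix},\qquad \mathcal L=\begin{pmatrix}(1+s)\,\mathrm{diag}(r)&-sP\\-sP^{\mathsf T}&s\,\mathrm{diag}(b)\end{pmatrix}.
$$
The matrix $\mathcal L$ is symmetric, positive definite and diagonally dominant, with $O(n^2)$ entries. For such matrices, the solver of [17] returns $\tilde v$ with $\|\tilde v-v\|_{\mathcal L}\le\epsilon\|v\|_{\mathcal L}$, with probability $1-\beta'$, in $n^2\,\mathrm{polylog}(n/(\epsilon\beta'))$ operations.

The Schur complement of $\mathcal L$ on the first block dominates $\mathrm{diag}(r)$, and $\|v\|_{\mathcal L}\le\|f\|_{\ell_2(r)}$. The error in the first block is therefore at most $\epsilon\|f\|_{\ell_2(r)}$ in $\ell_2(r)$. A union bound over the calls finishes the proof. ∎
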